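\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\act}{\mathbf{1}_{\mathrm{act}}}
\newcommand{\vis}{\operatorname{vis}}

\title{Reconciling Independently Informed Models\\ with Polylogarithmic Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Methods for ensembling and reconciling models typically let the models correct one another until their assessments are consistent, and use squared error as a potential function to show that about $1/\eps^2$ corrections give accuracy $\eps$. When the models hold private information, each correction is a message. In this setting Aaronson (2005) showed that two Bayesians can agree to within $\eps$, with probability $1-\delta$, using $O(1/(\delta\eps^2))$ bits. He proved a lower bound of $\Omega(\log(1/\eps))$ and asked whether polynomially many bits in $1/\eps$ are ever necessary. We show that for independent signals they are not. For every bounded function of the two signals, $\mathrm{poly}(\log(1/\eps),1/\delta)$ bits suffice. The protocol handles a single instance and uses no mediator, and both parties condition on everything that is said. The proof is a dichotomy. Either a short exchange halves the influence that one party has on the other, or one party can add noise to the other's estimate, and this noise lets the two estimates be matched almost exactly in one step.
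\end{abstract}

\section{Introduction}

A decision maker with two candidate policies wants to know which is better on the instance at hand, and by how much. The policies might be portfolios, or routes through a road network, each found by optimizing against a different model's predictions. The actions are high dimensional, but the comparison turns on one number, the expected difference in payoff. Globus-Harris, Gupta, Kearns and Roth \cite{GGKR} show how to debias a collection of models so that their payoff assessments remain correct conditional on which model is selected. Each update changes the events on which the other models must be unbiased, so the updates have to be repeated, and their bound on the number of updates is quadratic in the inverse accuracy. They identify this cost as a main limitation. They also observe that the debiased models end up nearly agreeing.

Is a polynomial cost inherent in making models mutually consistent? The question is sharpest when the models see different features and each must be unbiased conditional on \emph{everything} it knows. The models are then Bayesian agents, Alice and Bob, and the cost is the number of bits they exchange before their estimates agree. Alice can announce her estimate in $\log(1/\eps)$ bits. But this moves Bob's estimate, his reply moves hers, and the process can last for almost $1/\eps^2$ rounds, even with independent signals \cite{Aar}. Aaronson \cite[Section 3.2]{Aar} left open whether some instance forces \emph{every} protocol to use a number of bits polynomial in $1/\eps$.

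\subsection{Our Results}

We show that no instance with independent signals does.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let Alice and Bob observe independent signals $x$ and $y$ from finite sets, let $f(x,y)\in[0,1]$ be arbitrary, and let $\eps,\delta\in(0,1)$. There is a private-coin protocol that always uses at most
\[
\big(\log_2(2/\eps)+1/\delta\big)^{C}
\]
bits, and whose transcript $\Pi$ determines a number $\beta$ such that, with probability at least $1-\delta$, both $\E[f\mid x,\Pi]$ and $\E[f\mid y,\Pi]$ are within $\eps$ of $\beta$.
\end{theorem}

The $\Omega(\log(1/\eps))$ lower bound of \cite[Proposition 3]{Aar} uses independent signals. So for constant $\delta$, the communication complexity of agreement with independent signals is $(\log(1/\eps))^{\Theta(1)}$. The theorem extends to signals that are independent given a latent state with few values (Corollary~\ref{cor:latent}). It also gives an ensembling guarantee whose cost does not depend on the dimension or the constraints of the downstream problem (Corollary~\ref{cor:ensemble}). We do not settle the case of arbitrarily correlated signals.

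The proof compares how far a \emph{short} message from Alice can move Bob's estimate with how far a \emph{long} message from Bob can move Alice's. Both lengths are polylogarithmic. If the second quantity is not much larger than the first, a regularity argument halves the influence of short messages, with the roles of the parties exchanged. After logarithmically many such steps the parties agree.

If the second quantity is much larger, then Alice's possible signals must react to Bob in a huge number of distinguishable ways. Bob uses this to add noise to Alice's estimate, and the low-order digits of the noise are uncorrelated with anything he cares about. Alice then selects the noise so that her estimate lands on his. Her selection conveys information, and would normally move his estimate again. We show that only its low Fourier frequencies do so, and that she can fix those in advance by sending a corrective message with small probability.

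\subsection{Related Work}

The study of agreement begins with Aumann \cite{Aum}, and Geanakoplos and Polemarchakis \cite{GP} showed that exchanging estimates converges. The closest work to ours is Aaronson's \cite{Aar}, which introduced the communication problem. His $O(1/(\delta\eps^2))$ bound is the best published one we know of, also for independent signals. His ``attenuated'' protocol shows that withholding information helps on a particular example. Collina, Goel, Gupta and Roth \cite{CGGR} obtain the same rate under tractable calibration conditions and extend it to vectors and actions. Nayebi \cite{Nay} gives lower bounds for many agents and tasks, again logarithmic in $1/\eps$. Other work asks when communication leads to accurate predictions or good decisions \cite{FNW,CGGGRS,BEHR}. For models with shared features, reconciliation and ensembling \cite{RTW,DNW,GGKR} rest on the squared error argument of multicalibration \cite{HKRR}.

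Several of our tools are adaptations of standard ones. Lemma~\ref{lem:compress} is the soft covering argument of Wyner \cite{Wyn} and Cuff \cite{Cuf}. Lemma~\ref{lem:descent} is an energy increment argument in the style of Frieze and Kannan \cite{FK}, run at a relative scale. Lemma~\ref{lem:prepare} applies the minimax theorem to distributions of bounded density, as in Nisan's proof of the hard-core lemma \cite{Imp}. Using noise to suppress high frequencies is familiar from lattice smoothing \cite{MR}.

\section{Preliminaries}

Alice observes $x\in\cX$ and Bob observes $y\in\cY$, where both sets are finite. The prior and the function $f:\cX\times\cY\to[0,1]$ are known to both. Each message is drawn from a finite distribution that depends on the sender's signal and on the transcript so far. Allowing a sender to remember private coins adds no power, since the coins can be resampled given the signal and the transcript. For a transcript $\Pi$, the parties' estimates are $a=\E[f\mid x,\Pi]$ and $b=\E[f\mid y,\Pi]$.

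\begin{definition}[Agreement]
A protocol achieves $(\eps,\delta)$-agreement if its transcript determines a number $\beta$ with $\Pr[\,|a-\beta|>\eps\text{ or }|b-\beta|>\eps\,]\le\delta$.
\end{definition}

If the prior is a product, then so is the posterior $\mu\times\nu$ given any transcript. We call $(\mu,\nu)$ the \emph{state}, and we discard signals of probability zero. We write $f(x,\nu)=\E_{y\sim\nu}f(x,y)$ and $f(\mu,y)=\E_{x\sim\mu}f(x,y)$. These are the two estimates in state $(\mu,\nu)$. For a set $q$, we write $\nu_q$ for $\nu$ conditioned on $q$, and likewise for $\mu$. Bob can realize any decomposition $\nu=\sum_i p_i\nu_i$ by sending $i$ with probability $p_i\nu_i(y)/\nu(y)$.

Throughout, $n$ is an integer larger than an absolute constant, and
\[
t=n^{-4},\qquad R=t^{-75},\qquad M=2^{n^2},\qquad N=2^{n^{1000}}.
\]
We aim for $(2^{-n},O(1/n))$-agreement with $n^{O(1)}$ bits. A quantity is \emph{negligible} if it is at most $2^{-\Omega(n^2)}$. It remains negligible when multiplied by $2^{O(n)}$. All implied constants are absolute.

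\subsection{Influence}

\begin{definition}[Influence]
Fix a state $(\mu,\nu)$ and a \emph{center} $z\in[0,1]$. The influences of Alice and Bob with $m$ possible messages are
\[
A_m(\mu,\nu,z)=\max_{P}\sum_{p\in P}\mu(p)\,\E_y|f(\mu_p,y)-z|,\qquad
B_m(\mu,\nu,z)=\max_{Q}\sum_{q\in Q}\nu(q)\,\E_x|f(x,\nu_q)-z|,
\]
where $P$ and $Q$ range over partitions of $\cX$ and $\cY$ into at most $m$ parts.
\end{definition}

\begin{lemma}\label{lem:cut}
For all $w:\cX\to[-1,1]$ and $w':\cY\to[-1,1]$,
\[
\E_y\big|\E_x[w(x)(f(x,y)-z)]\big|\le A_2
\qquad\text{and}\qquad
\E_x\big|\E_y[w'(y)(f(x,y)-z)]\big|\le A_2 .
\]
In particular, $\E|a-z|\le A_2$ and $\E|b-z|\le A_2$.
\end{lemma}

\begin{proof}
The first expression is convex in $w$, so we may assume that $w$ takes values $\pm1$. Partition $\cX$ by the sign of $w$ and use the triangle inequality. The second expression equals $\max_w\E[w(x)w'(y)(f-z)]$, which is at most the maximum of the first.
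\end{proof}

\subsection{Shortening Messages}

Some of our messages are long but say little about the sender's signal. We measure them as follows.

\begin{definition}[Width]
The width of a message $m$ sent by Alice in state $(\mu,\nu)$ is $\sum_m\E_x[\Pr(m\mid x)^2]/\Pr(m)$. The width of a message from Bob is defined symmetrically.
\end{definition}

A message with $k$ possible values has width at most $k$.

\begin{lemma}\label{lem:compress}
Let $\eps,\delta\in(0,1)$.
\begin{enumerate}
\item[(a)] If the joint law of $(x,y,\Pi)$ changes by at most $\eps\delta/3$ in $\ell_1$, then $(\eps,\delta)$-agreement becomes $(2\eps,2\delta)$-agreement.
\item[(b)] Suppose that a protocol for independent signals achieves $(\eps,\delta)$-agreement with at most $k$ messages, each of width at most $\chi$. Then some protocol achieves $(2\eps,2\delta)$-agreement with $O(k\log(2k\chi/(\eps\delta)))$ bits.
\end{enumerate}
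\end{lemma}

The proof appears in Appendix~\ref{ap:proofs}.

\section{Reducing Influence}

We begin with the easier side of the dichotomy. A bound on the influence of Bob's long messages can be traded for a much better bound on the influence of his short ones.

\begin{lemma}\label{lem:descent}
Suppose that $B_N(\mu,\nu,z)\le S$, where $S\ge2^{-2n}$. Then Bob and Alice can each send one message, with at most $N$ values, so that the new state $(\mu',\nu')$ and a publicly known center $z'$ satisfy
\[
\E\,B_{2M}(\mu',\nu',z')\le \frac{S}{2n^2R}.
\]
\end{lemma}

\begin{proof}
Let $\theta=1/(6n^2R)$. Let $\Gamma$ consist of $0$ and the points $\pm\theta S(1+\theta)^i$, $i\ge0$, that lie in $[-1,1]$. Then $|\Gamma|=O(n/\theta)$, and rounding $s\in[-1,1]$ toward zero to a point of $\Gamma$ changes it by at most $\theta(|s|+S)$.

For a partition $Q$ of $\cY$, let $U_Q(x,y)=f(x,\nu_q)-z$, where $q$ is the part containing $y$. Define $\varphi$ by $\varphi(0)=\varphi'(0)=0$ and $\varphi''(s)=1/(|s|+S)$. On $[-1,1]$ we have $0\le\varphi(s)\le|s|\ln(1+1/S)\le2n|s|$. So $\E\varphi(U_Q)\le 2nS$ whenever $|Q|\le N$. If $Q'$ refines $Q$ and $|Q'|\le N$, then $\E[U_{Q'}\mid x,q]=U_Q$. Taylor's theorem and the Cauchy--Schwarz inequality give
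\[
\E\varphi(U_{Q'})-\E\varphi(U_Q)\ \ge\ \E\,\frac{(U_{Q'}-U_Q)^2}{2(|U_Q|+|U_{Q'}|+S)}\ \ge\ \frac{(\E|U_{Q'}-U_Q|)^2}{6S}.
\]

Start from the trivial partition. While some refinement $Q'$ splits each part into at most $(2M)^{|\Gamma|}$ pieces and has $\E|U_{Q'}-U_Q|>\theta S$, replace $Q$ by $Q'$. Every partition reachable in $12n/\theta^2+1$ steps has at most $2^{O(n^4/\theta^3)}\le N$ parts. The inequality above therefore applies, and the process ends within $12n/\theta^2$ steps.

Bob announces his part $q$ of the final $Q$. Alice announces the rounding $\gamma\in\Gamma$ of $f(x,\nu_q)-z$. Put $z'=z+\gamma\in[0,1]$. For each pair $(q,\gamma)$, take a partition of $q$ attaining $B_{2M}(\mu',\nu',z')$. Let $Q'$ split each $q$ by the common refinement of these partitions over all $\gamma$. By Jensen's inequality and the stopping rule,
\[
\E\,B_{2M}(\mu',\nu',z')\le\E|U_{Q'}-U_Q|+\E|U_Q-\gamma|\le\theta S+2\theta S=\frac{S}{2n^2R}.\qedhere
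\]
\end{proof}

\section{Matching Estimates with Noise}

We now turn to the other side of the dichotomy, in which Bob's long messages have far more influence than Alice's short ones.

\begin{lemma}\label{lem:attempt}
Fix $(\mu,\nu,z)$, a partition $Q$ of $\cY$ with $|Q|\le N$, and $W\in[2^{-2n},1]$. Suppose that
\[
W\le\sum_{q\in Q}\nu(q)\,|f(x,\nu_q)-z|\le2W\quad\text{for every }x,
\qquad\text{and}\qquad A_M(\mu,\nu,z)\le W/R .
\]
Then there is a protocol with at most four messages, each of width at most $N$, that either aborts or stops with a public number $\beta$. It stops with probability at least $t^{28}$. Conditional on stopping, both estimates are within $2^{-n}$ of $\beta$ with probability at least $1-8/n$.
\end{lemma}

\paragraph{Interaction Model}
Bob privately draws a \emph{role}. He is usually \emph{ordinary}, and with probability $O(1/n)$ he is one of many \emph{decoys}. We make no attempt to reach agreement with a decoy. But Alice does not know Bob's role, so the probabilities of the decoy roles enter her estimate. They have no effect on Bob's. These probabilities are the source of the noise.

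\subsection{Constructing the Noise}

Assume the hypotheses of Lemma~\ref{lem:attempt}. Put $F(x,q)=(f(x,\nu_q)-z)/W$, and for a function $g$ on $Q$ let $\|g\|=\sum_q\nu(q)|g(q)|$. Thus $1\le\|F(x,\cdot)\|\le2$. We first show that the rows of $F$ are far from one another.

\begin{lemma}\label{lem:spread}
There is a set $X_0$ with $\mu(X_0)\ge1/2$ such that for every $x\in X_0$:
\begin{enumerate}
\item[(i)] the positive and negative parts of $F(x,\cdot)$ both have norm at least $1/4$;
\item[(ii)] $\mu\{x'\in X_0:\|F(x,\cdot)-F(x',\cdot)\|\le1/4\}<2/M$.
\end{enumerate}
\end{lemma}

\begin{proof}
While the remaining signals within distance $1/4$ of some row have mass at least $2/M$, remove them as one cluster. There are at most $M/2$ clusters. The average row of each has norm at least $3/4$. Use the clusters and the remainder as a partition of $\cX$. By Jensen's inequality, $A_M$ is at least $3W/4$ times the removed mass, so that mass is at most $2/R$. By Lemma~\ref{lem:cut}, the signals with $|\sum_q\nu(q)F(x,q)|>1/2$ also have mass at most $2/R$. Let $X_0$ consist of the signals of neither kind.
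\end{proof}

Let $L=2^{3n}$ and $m_\ell=1/(n^2\ell)$ for $\ell\in[L]$, so that $\sum_\ell m_\ell\le3/n$. A \emph{list} is a sequence $q_1,\dots,q_L$ of parts of $Q$. In a random list they are independent, with $\Pr[q_\ell=q]=\nu(q)$. Given a list, put
\[
c_\ell(x)=m_\ell F(x,q_\ell).
\]
Call $x$ \emph{active} if $x\in X_0$, $\sum_\ell|c_\ell(x)|\le1$, $\max_\ell c_\ell(x)\ge t$ and $\min_\ell c_\ell(x)\le-t$. Write $\act$ for the indicator of the active signals. Call $x,x'$ \emph{separated} if $\max_\ell|c_\ell(x)-c_\ell(x')|\ge t$. Let $\zeta$ be the $\mu\times\mu$ mass of the pairs of active signals that are not separated.

Decoy $\ell$ will be retained with probability
\[
\lambda_\ell=\lambda^0_\ell+t^{13}v_\ell,\qquad\text{where}\qquad
\lambda_\ell^0=\tfrac12\big(\tau\mathbf 1[\ell\in I]+(1-\tau)\mathbf 1[\ell\in I']\big)+t^2u_\ell .
\]
Here $\tau$ is uniform on $[0,1]$, the sets $I$ and $I'$ contain each index with probability $t/4$, and each $u_\ell$ and $v_\ell$ is an average of $n^2$ uniform variables on $[0,1]$. All these choices are independent, and $\lambda_\ell\in[0,1]$. The \emph{coarse} and \emph{fine} noise are
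\[
Z_0(x)=\sum_\ell\lambda^0_\ell c_\ell(x),\qquad Z_1(x)=t^{13}\sum_\ell v_\ell c_\ell(x).
\]

The variables $u_\ell$ and $v_\ell$ have a rapidly decaying characteristic function:
\begin{equation}\label{eq:char}
|\E e^{i\omega u_\ell}|\le(2n^2/|\omega|)^{n^2}\le2^{-n^2}\qquad\text{for }|\omega|\ge4n^2 .
\end{equation}
Let $J_0=t^{-4}$ and $J_1=t^{-15}$. Fix a list and a function $g:\cX\to\mathbb C$ with $|g|\le1$. Expand the square as an average over pairs $x,x'$, and apply \eqref{eq:char} to a coordinate that separates the pair. This gives
\begin{align}
\E_u\big|\E_x[\act\,g\,e^{ijZ_0}]\big|^2&\le\zeta+2^{-n^2}\qquad(|j|>J_0),\label{eq:coarse}\\
\E_v\big|\E_x[\act\,g\,e^{ijZ_1}]\big|^2&\le\zeta+2^{-n^2}\qquad(|j|>J_1).\label{eq:fine}
\end{align}

Let $\rho=2^{-2n}$. Let $h$ be the $2\pi$-periodic function with $h(s)=(2\pi/\rho)(1-|s|/\rho)_+$ on $[-\pi,\pi]$. Its integral over a period is $2\pi$, and
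\[
h(s)=\sum_{j\in\mathbb Z}h_je^{ijs},\qquad h_j=h_{-j}\in[0,1],\qquad\sum_jh_j=h(0)=2^{O(n)}.
\]
Define the low-frequency part of $\act\,h(Z_0)$, and the \emph{visibility} of a function $\phi$ of $x$ to a signal $y$, by
\[
\kappa(x)=\act(x)\sum_{|j|\le J_0}h_je^{ijZ_0(x)},\qquad
\vis(\phi,y)=|\E_x[\phi(x)f(x,y)]|+|\E_x\phi(x)| .
\]

\begin{definition}[Good List]
A list is good if $\zeta\le2^{-n^2/100}$ and some choice of $(I,I',\tau,u)$ satisfies
\begin{equation}\label{eq:good}
\E_x\kappa\ge t^3,\qquad
\E_v\E_{y\sim\nu}\vis\big(\act e^{ij(Z_0+Z_1)},y\big)\le2^{-n^2/100}\quad\text{for all }J_0<|j|\le J_1 .
\end{equation}
\end{definition}

\begin{lemma}\label{lem:good}
A random list is good with probability at least $t^8$.
\end{lemma}

The proof appears in Appendix~\ref{ap:proofs}. For each good list we fix one choice of $(I,I',\tau,u)$ satisfying \eqref{eq:good}. From now on $Z_0$ and $\kappa$ are determined by the list, and only the fine noise is random.

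\subsection{Fixing Bob's Estimate}

Next, Bob makes public the estimate he would hold if Alice's distribution were reweighted by a given function. Simply announcing this estimate could move Alice's too far. The next lemma avoids this by adjusting the function slightly.

\begin{lemma}\label{lem:prepare}
Let $A_2(\mu,\nu,z)\le\sigma$, let $\phi:\cX\to[-K,K]$ with $K\ge1$, and let $\eta\in(0,1]$. Bob has a message with $2^{O(n)}$ values that is \emph{successful} with probability $1/2$. For each successful value, the posterior $\nu'$ satisfies $\nu'\le2^{O(n)}\nu$ and
\[
\E_x|f(x,\nu')-z|\le68nK\sigma/\eta .
\]
Moreover, there is $\phi':\cX\to[-\eta,\eta]$ such that $\Psi(y)=\E_x[(\phi+\phi')(x)(f(x,y)-z)]$ satisfies
\[
\E_{\nu'}|\Psi-\E_{\nu'}\Psi|\le16K\sigma2^{-4n}.
\]
\end{lemma}

This proof also appears in Appendix~\ref{ap:proofs}.

Given a good list, apply Lemma~\ref{lem:prepare} with $\phi=\kappa+2t^4$, $K=3t^{-4}$, $\eta=t^4$ and $\sigma=t^{75}W$. For a successful value, put
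\[
\kappa^*=\kappa+2t^4+\phi',\qquad
\beta=\frac{\E_x[\kappa^*(x)f(x,\nu')]}{\E_x\kappa^*},\qquad
\Delta(x)=\frac{f(x,\nu')-\beta}{W}.
\]
We have $\E_x\kappa^*\ge t^3$, $|\kappa^*|\le4t^{-4}$ and $\E_x|f(x,\nu')-z|\le t^{66}W$. It follows that
\begin{equation}\label{eq:prepared}
|\beta-z|\le t^{58}W,\qquad \E_x|\Delta|\le2t^{58},\qquad
\E_{y\sim\nu'}\big|\E_x[\kappa^*(x)(f(x,y)-\beta)]\big|\le2^{-4n}.
\end{equation}
None of $\nu'$, $\kappa^*$, $\beta$ and $\Delta$ depends on $v$.

\subsection{Selecting the Noise}

Let $\bar\Delta$ be $\Delta$ clipped to $[-t^{35},t^{35}]$. Let $m(v)=\sum_\ell\lambda_\ell m_\ell\le 3/n$, and put
\[
\Theta_v(x)=Z_0(x)+Z_1(x)+\bar\Delta(x)+m(v)(z-\beta)/W .
\]
Unless clipping occurs, $\Theta_v(x)$ will be proportional to $a-\beta$. Alice would therefore like to select $v$ with weight $h(\Theta_v(x))$. She uses the following weight instead, which differs in its low and middle frequencies:
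\begin{equation}\label{eq:w}
w_v(x)=\kappa^*(x)+\act(x)\sum_{J_0<|j|\le J_1}h_je^{ij(Z_0(x)+Z_1(x))}+\act(x)\sum_{|j|>J_1}h_je^{ij\Theta_v(x)} .
\end{equation}
The next lemma is the main step. It says that $w_v$ is pointwise close to the weight Alice wants, while Bob cannot tell it from $\kappa^*$.

\begin{lemma}\label{lem:disguise}
The real function $w_v$ has the following properties.
\begin{enumerate}
\item[(i)] $0\le w_v(x)-\act(x)h(\Theta_v(x))\le4t^4$ for all $x$ and $v$.
\item[(ii)] $\E_v h(\Theta_v(x))\le3J_1$ for every active $x$.
\item[(iii)] $\E_v\E_{y\sim\nu'}\vis(w_v-\kappa^*,y)$ is negligible.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For active $x$ we have $|Z_1|\le t^{13}$ and $|\Theta_v-Z_0-Z_1|\le2t^{35}$. Compare \eqref{eq:w} with the Fourier series of $h(\Theta_v)$ term by term, using $|e^{ijs}-e^{ijs'}|\le|j||s-s'|$. This gives
\[
\big|w_v-\act h(\Theta_v)-2t^4-\phi'\big|\le J_0(J_0+1)t^{13}+2J_1(J_1+1)t^{35}\le6t^5\le t^4 .
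\]
For inactive $x$ the left side is zero. Since $|\phi'|\le t^4$, the claim follows.

(ii) The function $\Theta_v(x)$ is affine in $v$. For active $x$, some $v_\ell$ has coefficient $t^{13}(c_\ell(x)+m_\ell(z-\beta)/W)\ge t^{14}/2$. By \eqref{eq:char}, the frequencies $|j|>J_1$ contribute a negligible amount to $\E_vh(\Theta_v(x))$. The others contribute at most $2J_1+1$.

(iii) For the middle frequencies, use \eqref{eq:good} and $\nu'\le2^{O(n)}\nu$. For $|j|>J_1$, note that the last term of $\Theta_v$ does not depend on $x$, and so does not affect visibility. Apply \eqref{eq:fine} with $g=e^{ij(Z_0+\bar\Delta)}$ and with $g=f(\cdot,y)e^{ij(Z_0+\bar\Delta)}$, neither of which depends on $v$. Every frequency thus has negligible expected visibility, uniformly in $j$. Finally, $\sum_jh_j=2^{O(n)}$.
\end{proof}

\begin{algorithm}[H]
\caption{\textsc{Attempt}$(\mu,\nu,z,Q,W)$}\label{alg:attempt}
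\begin{enumerate}
\item Bob privately draws a role $r\in\{0,1,\dots,L\}$ with probabilities proportional to $1,m_1,\dots,m_L$. Role $0$ is ordinary. He draws a random list, and if $r\ge1$ he replaces $q_r$ by the part containing $y$. He sends the list. Abort unless it is good.
\item If $r=0$, Bob sends the message of Lemma~\ref{lem:prepare}. Otherwise he sends an independent sample from the marginal law of that message. Abort unless the value is successful.
\item Alice sends a vector $v$, with density $t^{16}w_v(x)$ relative to the law of $v$. With the remaining probability she aborts.
\item Bob announces ``stop'' with probability $1$ if $r=0$, and with probability $\lambda_r$ otherwise. If he does, the output is $\beta$. If not, abort.
\end{enumerate}
\end{algorithm}

\begin{proof}[Proof of Lemma~\ref{lem:attempt}]
Step 3 is well defined because $w_v\ge0$ and $\E_vw_v(x)\le3J_1+4t^4\le t^{-16}$.

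\emph{Probability of stopping.} Averaged over $y$, the list sent in Step 1 is a random list, independent of $r$. Given the list and $r$, the law of $y$ is $\nu$ if $r=0$ and $\nu_{q_r}$ otherwise. The second message is also independent of $r$ given the list. So the protocol reaches Step 3 with probability at least $t^8/2$. At that point $r$ still has its original law, and $y$ has law $\nu'$ if $r=0$ and $\nu_{q_r}$ otherwise. Fix such a history. By Lemma~\ref{lem:disguise}(iii),
\[
\bar w:=\E_v\E_xw_v(x)\ge t^3/2 .
\]
Alice continues with probability $t^{16}\bar w$, and Bob then stops with probability at least $1/2$. The overall probability of stopping is at least $t^{27}/8\ge t^{28}$.

Now also condition on Alice continuing. The pair $(x,v)$ then has density $w_v(x)/\bar w$ relative to its original product law, and it is independent of $(r,y)$.

\emph{Alice's estimate.} If Bob stops, the posterior of $y$ is proportional to $\nu'+\sum_\ell\lambda_\ell m_\ell\nu_{q_\ell}$. Hence
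\[
(1+m(v))(a-\beta)=W\big(Z_0(x)+Z_1(x)+\Delta(x)\big)+m(v)(z-\beta).
\]
Suppose that $x$ is active, $|\Delta(x)|\le t^{35}$ and $h(\Theta_v(x))>0$. The right side then equals $W\Theta_v(x)$. Since $|\Theta_v(x)|\le1$ for active $x$, we have $|\Theta_v(x)|\le\rho$, and so $|a-\beta|\le2^{-2n}$. By Lemma~\ref{lem:disguise}(i) and (ii), \eqref{eq:prepared} and Markov's inequality, all other pairs $(x,v)$ have total probability at most
\[
\frac{4t^4+3J_1\,\mu\{|\Delta|>t^{35}\}}{\bar w}\le\frac{4t^4+6t^8}{t^3/2}\le10t .
\]

\emph{Bob's estimate.} We have $b-\beta=\E_x[w_v(x)(f(x,y)-\beta)]/\E_xw_v(x)$. By \eqref{eq:prepared} and Lemma~\ref{lem:disguise}(iii),
\[
\E\big[\,|b-\beta|\ \big|\ r=0\big]=\frac1{\bar w}\,\E_v\E_{y\sim\nu'}\big|\E_x[w_v(x)(f(x,y)-\beta)]\big|\le2^{-3n}.
\]
Also $\Pr[r\ne0]\le3/n$. The probability of stopping with either estimate more than $2^{-n}$ from $\beta$ is therefore at most $10t+2^{-2n}+3/n\le4/n$. Dividing by the probability that Bob stops gives the bound $8/n$.

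\emph{Widths.} The likelihood ratio of the first message is a convex combination of $1$ and the functions $\mathbf 1[y\in q_\ell]/\nu(q_\ell)$. When $y$ and the list are independent, each of these has second moment at most $|Q|$. So the first message has width at most $N$. The second and fourth have $2^{O(n)}$ values. The analysis of Steps 3 and 4 uses the law of $v$ only through the expectations of finitely many bounded continuous functions. By Carath\'eodory's theorem we may replace it by a finitely supported law with the same expectations. The third message then has width at most $1+\max_{v,x}w_v(x)=2^{O(n)}$.
\end{proof}

\section{The Agreement Protocol}

It remains to combine the two sides of the dichotomy. Lemma~\ref{lem:attempt} requires Bob's influence to be about the same on all of Alice's signals. One message from Alice takes care of this.

\begin{lemma}\label{lem:peel}
Let $\sigma=A_{2M}(\mu,\nu,z)>2^{-2n}$. Then $\cX$ has a partition into sets $X_1,\dots,X_k,X'$, with $k\le2^{2n}$, such that:
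\begin{enumerate}
\item[(i)] each $(\mu_{X_i},\nu,z)$ satisfies the hypotheses of Lemma~\ref{lem:attempt} for some $Q_i$ and $W_i$;
\item[(ii)] either $X'$ is empty or $B_N(\mu_{X'},\nu,z)\le n^2R\sigma/\mu(X')$.
\end{enumerate}
\end{lemma}

\begin{proof}
Start with $X'=\cX$. If (ii) fails, there is a partition $Q$ with $|Q|\le N$ for which $W_Q(x)=\sum_q\nu(q)|f(x,\nu_q)-z|$ satisfies $\E_x[\mathbf 1_{X'}W_Q]>n^2R\sigma$. Signals with $W_Q(x)<2^{-2n}$ contribute at most $\sigma$. Split the others into the $2n+1$ classes $\{x\in X':W\le W_Q(x)<2W\}$, where $W\in[2^{-2n},1]$ is a power of two. Some class $X_i$ has $\mu(X_i)W\ge R\sigma$. A partition of $X_i$ into $M$ parts extends to a partition of $\cX$ into at most $2M$ parts, so
\[
A_M(\mu_{X_i},\nu,z)\le\sigma/\mu(X_i)\le W/R .
\]
Thus $X_i$ satisfies (i), and $\mu(X_i)\ge\sigma>2^{-2n}$. Remove $X_i$ from $X'$ and repeat.
\end{proof}

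\begin{algorithm}[H]
\caption{\textsc{Agree}}\label{alg:agree}
Perform up to $2nt^{-28}$ \emph{runs}, halting at the first stop. Each run starts from the current state with $z=1/2$. It consists of rounds $j=0,1,\dots,2n+1$:
\begin{enumerate}
\item Let $\sigma_j=A_{2M}(\mu,\nu,z)$. If $\sigma_j\le2^{-2n}$, stop with $\beta=z$.
\item Alice announces which set of Lemma~\ref{lem:peel} contains $x$.
\item If it is $X_i$, call \textsc{Attempt}$(\mu_{X_i},\nu,z,Q_i,W_i)$. If the call aborts, the run ends.
\item If it is $X'$, apply Lemma~\ref{lem:descent} with $S=n^2R\sigma_j/\mu(X')$. Replace $z$ by $z'$ and exchange the names of Alice and Bob.
\end{enumerate}
\end{algorithm}

\subsection{Convergence}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider one run from an arbitrary state. Set $\sigma_j=0$ if the run has ended before round $j$. If a round gets past Step 1, it reaches Step 4 with probability $\mu(X')$. Lemma~\ref{lem:descent} then bounds the expectation of $\sigma_{j+1}$ by $\sigma_j/(2\mu(X'))$. Hence $\E\sigma_j\le2^{-j}$, and $\Pr[\sigma_{2n+1}>2^{-2n}]\le1/2$. So with probability at least $1/2$, the run stops in Step 1 or calls \textsc{Attempt}. By Lemma~\ref{lem:attempt}, it stops with probability at least $t^{28}/2$. The probability that no run stops is therefore at most $e^{-n}$.

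Conditional on stopping in a given call to \textsc{Attempt}, both estimates are within $2^{-n}$ of $\beta$ with probability at least $1-8/n$. The same holds for a stop in Step 1, by Lemma~\ref{lem:cut} and Markov's inequality. Thus Algorithm~\ref{alg:agree} achieves $(2^{-n},9/n)$-agreement.

The algorithm sends $n^{O(1)}$ messages, each of width at most $N$. Lemma~\ref{lem:compress}(b) gives $(2^{1-n},18/n)$-agreement with $n^{O(1)}$ bits. Take $n$ to be the least sufficiently large integer with $n\ge\max\{\log_2(2/\eps),18/\delta\}$.
\end{proof}

\begin{corollary}\label{cor:latent}
Suppose that $x$ and $y$ are independent given a latent variable with $k$ values. Then $(\eps,\delta)$-agreement on any $f$ is achievable with $O(k\log(2k/(\eps\delta)))+\mathrm{poly}(\log(1/\eps),1/\delta)$ bits.
\end{corollary}

\begin{proof}
Let $\xi=\eps\delta/12$. Alice announces her posterior on the latent variable, with each entry rounded down to a multiple of $\xi/k$. Signals that give the same message induce laws of $y$ within $\xi$ of one another in $\ell_1$. So the posterior of $(x,y)$ is within $\xi$ of the product of its marginals. Run the protocol of Theorem~\ref{thm:main} for that product with parameters $(\eps/2,\delta/2)$, and apply Lemma~\ref{lem:compress}(a).
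\end{proof}

\subsection{Utility Guarantees}

We return to the ensembling problem of \cite{GGKR}, with the context split into independent parts $x$ and $y$. Let $\mathbf r\in\mathbb R^d$ be the label vector. Let $\pi_1,\pi_2$ be policies that map contexts into an arbitrary feasible set $\Omega\subseteq\mathbb R^d$, with payoffs $\pi_i\cdot\mathbf r\in[0,1]$.

\begin{corollary}\label{cor:ensemble}
With $\mathrm{poly}(\log(1/\eps),1/\delta)$ bits, independently of $d$ and $\Omega$, the parties can publish an assessment $\alpha$ with the following properties. With probability at least $1-\delta$, both parties' conditional expectations of $(\pi_1-\pi_2)\cdot\mathbf r$ are within $\eps$ of $\alpha$. The ensemble $\pi^*$ that follows $\pi_1$ if $\alpha\ge0$, and $\pi_2$ otherwise, satisfies
\[
\E[\pi^*\cdot\mathbf r]\ \ge\ \E\Big[\max_i\E[\pi_i\cdot\mathbf r\mid x,\Pi]\Big]-\eps-\delta ,
\]
and the same holds with $y$ in place of $x$.
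\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with accuracy $\eps/2$ to $f=\frac12(1+\E[(\pi_1-\pi_2)\cdot\mathbf r\mid x,y])$, and let $\alpha=2\beta-1$. A party whose conditional expectation is within $\eps$ of $\alpha$ expects to lose at most $\eps$ by following $\pi^*$. Otherwise the loss is at most $1$.
\end{proof}

\section{Discussion of Limitations}

Aaronson's question remains open for arbitrarily correlated signals. Our proof relies on independence to ensure that Bob cannot predict the noise and that Alice cannot recognize a decoy. The theorem concerns two parties and one scalar quantity. Its dependence on $1/\delta$ is polynomial, so it does not give expected disagreement $\eps$ at polylogarithmic cost. The exponent $C$ from our proof exceeds $1000$, and we have not tried to reduce it. Finally, as in the communication bounds of \cite{Aar}, the parties know the prior and have unlimited computation. We do not know whether a similar saving is possible under the tractable calibration conditions of \cite{GGKR,CGGR}.

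\appendix
\section{Proofs}\label{ap:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:compress}]
(a) Let $P$ be the original law and $P'$ the new one, at distance $\xi\le\eps\delta/3$. Let $a$ and $a'$ be Alice's estimates under the two laws, with $a=0$ on views of $P$-probability zero. Since $\sum_yP(x,y,\Pi)(f-a)=0$,
\[
\E_{P'}|a'-a|=\sum_{x,\Pi}\Big|\sum_y(P'-P)(x,y,\Pi)\,(f-a)\Big|\le\xi .
\]
The same holds for Bob. The new failure probability at accuracy $2\eps$ is at most $\delta+\xi+2\xi/\eps\le2\delta$.

(b) Suppose that Alice is to send a message whose marginal law, given the earlier messages, is $p$. Write $\Lambda(x,m)=\Pr(m\mid x)/p(m)$. Draw a public codebook $m_1,\dots,m_T$ of independent samples from $p$. Alice sends an index $j$ with probability proportional to $\Lambda(x,m_j)$, or uniformly if all of these vanish. The parties continue as if $m_j$ had been sent. Bob's messages are treated in the same way.

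Compare this with an ideal experiment, in which the true message is placed at a uniformly random position of an otherwise independent codebook. The ideal experiment gives the same estimates as the original protocol. Relative to the law of the codebook, it gives index $j$ the weight $\Lambda(x,m_j)/T$. Averaged over the ideal posterior of $x$, the $\ell_1$ distance between the two versions of this step is therefore
\[
\E\Big|1-\frac1T\sum_j\Lambda(x,m_j)\Big|\le\sqrt{\chi/T}.
\]
Replacing the steps one at a time, from last to first, shows that the two joint laws are within $k\sqrt{\chi/T}$. Take $T=\lceil9k^2\chi/(\eps\delta)^2\rceil$ and apply (a).

To remove the public randomness, draw the codebooks for all index histories in advance. Unused codebooks do not affect the estimates. The failure probability is an average over this draw, so some fixed draw does at least as well.
\end{proof}

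\begin{proof}[Proof of Lemma~\ref{lem:good}]
Draw the list and $(I,I',\tau,u)$ at random. Let $g:Q\to[0,2^{2n}]$ have $\|g\|\ge1/4$. Since $L\ge n^22^{2n}$,
\begin{equation}\label{eq:hit}
\Pr\big[m_\ell\, g(q_\ell)<t\text{ for all }\ell\big]
\le\exp\Big(-\sum_{\ell\le L}\Pr_q[n^2g(q)\ge\ell]\Big)
=\exp\big(-\E_q\lfloor n^2g(q)\rfloor\big)\le e^{1-n^2/4}.
\end{equation}

\emph{Separation and visibility.} Apply \eqref{eq:hit} to $g=|F(x,\cdot)-F(x',\cdot)|$. Together with Lemma~\ref{lem:spread}(ii), this gives $\E\zeta\le2/M+e^{1-n^2/4}\le2^{-n^2/4}$. Next, for fixed $v$ and $y$, apply \eqref{eq:coarse} with $g=e^{ijZ_1}$ and with $g=f(\cdot,y)e^{ijZ_1}$. It shows that each visibility in \eqref{eq:good} has expectation at most $2(\E\zeta+2^{-n^2})^{1/2}\le2^{-n^2/10}$. By Markov's inequality and a union bound, the conditions on $\zeta$ and on visibility fail with negligible probability.

\emph{Mass.} Fix $x\in X_0$. We have $\E\sum_\ell|c_\ell(x)|\le6/n$. By \eqref{eq:hit}, applied to the positive and negative parts of $F(x,\cdot)$, the signal $x$ is active with probability at least $1/2$.

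Fix a list for which $x$ is active, and an index with $c_\ell(x)\ge t$. This index lies in $I$ with probability $t/4$. Independently, by Markov's inequality, the other indices in $I$ contribute at most $t/2$ in absolute value with probability at least $1/2$. The same reasoning applies to $I'$ and an index with $c_\ell(x)\le-t$. So with probability at least $t^2/64$,
\[
\sum_{\ell\in I}c_\ell(x)\ge t/2\qquad\text{and}\qquad\sum_{\ell\in I'}c_\ell(x)\le-t/2 .
\]
In that case, for every $u$, the randomness of $\tau$ makes $Z_0(x)$ uniform on an interval of length at most $1$. The interval contains $[-t/4+t^2,\,t/4-t^2]\supseteq[-\rho,\rho]$, so $\E_\tau h(Z_0(x))\ge2\pi$. Altogether,
\[
\E\,\E_x[\act\,h(Z_0)]\ge\frac12\cdot\frac12\cdot\frac{t^2}{64}\cdot2\pi .
\]
By \eqref{eq:char}, the frequencies $|j|>J_0$ contribute a negligible amount to the left side. Hence $\E\,\E_x\kappa\ge t^2/50$. Since $\kappa\le3t^{-4}$, we have $\E_x\kappa\ge t^3$ with probability at least $t^7$. All the conditions therefore hold together with probability at least $t^8$.
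\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:prepare}]
We first show that for every distribution $\tilde\nu\le2\nu$, some $\nu'\le2^{16n+1}\tilde\nu$ satisfies the two displayed inequalities. For a function $w$ on $\cX$, write $Gw(y)=\E_x[w(x)(f(x,y)-z)]$.

Let $\Psi_0=G\phi$. By Lemma~\ref{lem:cut}, $\E_{\tilde\nu}|\Psi_0|\le2K\sigma$. Let $\nu_0$ be $\tilde\nu$ conditioned on $|\Psi_0|\le4K\sigma$. Then $\nu_0\le2\tilde\nu\le4\nu$, and Lemma~\ref{lem:cut} gives $\E_x|f(x,\nu_0)-z|\le4\sigma$.

Put $g_i=8K\sigma2^{-i}$ and $\eta'=\eta/(4n)$. We construct $(\nu_i,\Psi_i)$ for $i\le4n$ so that one of the bounds
\[
\Psi_i-\E_{\nu_i}\Psi_i\ge-g_i,\qquad\qquad\Psi_i-\E_{\nu_i}\Psi_i\le g_i
\]
holds on the whole support of $\nu_i$. This is true for $i=0$. Suppose the first bound holds for $i$. If instead the second holds, negate $\Psi_i$, apply the argument below, and negate the result.

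For $j\ge0$, let $p$ range over distributions with $p\le2^j\nu_i$, and define
\[
V_j=\min_p\max_{|w|\le\eta'}\langle\Psi_i+Gw,\ p-\nu_i\rangle
=\min_p\Big(\langle\Psi_i,\ p-\nu_i\rangle+\eta'\,\E_x|f(x,p)-f(x,\nu_i)|\Big).
\]
Then $0=V_0\ge V_1\ge\dots\ge-g_i$. So $V_{j-1}-V_j\le g_i/4$ for some $j\in\{1,2,3,4\}$. By the minimax theorem, the game defining $V_j$ has a saddle point $(p,w)$. Set $\nu_{i+1}=p$ and $\Psi_{i+1}=\Psi_i+Gw$. Since $V_j\le0$,
\begin{equation}\label{eq:shift}
\E_x|f(x,\nu_{i+1})-f(x,\nu_i)|\le g_i/\eta' .
\end{equation}

Let $s$ be the maximum of $\Psi_{i+1}$ on the support of $p$. Because $p$ minimizes $\langle\Psi_{i+1},p\rangle$, it equals $2^j\nu_i$ wherever $\Psi_{i+1}<s$. So every distribution $p'\le2^{j-1}\nu_i$ satisfies
\[
s-\langle\Psi_{i+1},p'\rangle\le\langle(s-\Psi_{i+1})_+,\,p'\rangle\le\tfrac12\langle(s-\Psi_{i+1})_+,\,p\rangle=\tfrac12\big(s-\E_p\Psi_{i+1}\big).
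\]
Playing $w$ in the game defining $V_{j-1}$ now gives $V_{j-1}\ge V_j+\frac12(s-\E_p\Psi_{i+1})$. Therefore $s-\E_p\Psi_{i+1}\le g_i/2=g_{i+1}$, which is the second bound for $i+1$.

Take $\nu'=\nu_{4n}\le2^{16n+1}\tilde\nu$. We have $\Psi_{4n}=G(\phi+\phi')$ for some $\phi'$ with $|\phi'|\le4n\eta'=\eta$. A mean-zero variable that is bounded by $g_{4n}$ on one side has mean absolute value at most $2g_{4n}=16K\sigma2^{-4n}$. Summing \eqref{eq:shift} gives $\E_x|f(x,\nu')-z|\le4\sigma+64nK\sigma/\eta\le 68nK\sigma/\eta$.

It remains to build the message. Let $T=2^{16n+2}$, and start with the measure $\varrho=\nu$. As long as $\varrho$ has mass at least $1/2$, its normalization is at most $2\nu$, and the construction gives a distribution $\nu'\le T\varrho$. Subtract $\nu'/T$ from $\varrho$. After $T/2$ repetitions we have
\[
\nu=\frac1T\sum_{i=1}^{T/2}\nu'_i+\varrho .
\]
Bob's message realizes this decomposition, and its first $T/2$ values are the successful ones.
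\end{proof}

\end{document}
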